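# Orienteering with time windows and delay, and the threshold of the Lovász Local Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Orienteering Problem with Time Window and Delay (OPTiWinD), a vehicle serves weighted requests that appear online in a geodesic territory of diameter 2. Each request stays open for 2 time units, and releases are at least $T$ apart. We ask where the algebraic numbers among the known optimal performances come from, and show that they are Shearer's thresholds for the Lovász Local Lemma. For every finite conflict graph known in advance, the optimal fraction of the total weight that a deterministic online algorithm with preemption can guarantee is exactly the threshold of that graph. We deduce the optimal deterministic performance and competitive ratio on the circle, for every $T>0$ and every known bound $n$ on the number of requests. No territory is worse than the circle. On the segment, we determine the optimal performance for every $n$ when $2/5\le T<1$ and on infinitely many further intervals of delays, and for every $T<1$ when $n\le5$. This disproves a conjecture of Demange, Ellison and Jouve and corrects one of their formulas.

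## 1. Introduction and related work

### 1.1. Defining the problem

A firefighting team is driving to a fire when a more serious one is reported elsewhere. If it turns around, it gives up a nearly certain gain and starts a long trip, during which the same dilemma may arise again. Demange, Ellison and Jouve [4] modelled this situation by OPTiWinD. Fires are weighted requests with time windows, and the time needed to assess a fire separates successive requests. The *performance* of a strategy is the fraction of the total weight that it is sure to serve.

The optimal performances found in [4] include
$$\frac1n,\qquad \frac{3-\sqrt5}2,\qquad 2-\sqrt3,\qquad 1-\frac{\sqrt2}2 .$$
They come from separate calculations. However, they are the smallest roots of
$$1-np,\qquad 1-3p+p^2,\qquad 1-4p+p^2,\qquad 1-4p+2p^2 .$$
Up to sign, the coefficients count the independent sets of four graphs: the clique $K_n$, the path on three vertices, $K_4$ minus an edge, and a triangle with a pendant edge.

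Is the value of such an online game governed by an independence polynomial? We prove that it is for every conflict graph. We then use this to solve OPTiWinD exactly in cases that were open.

### 1.2. Related work

Online routing with deadlines was studied by Irani, Lu and Regan [6], Gutiérrez et al. [5], and Azar and Vardi [1]. The delay was introduced in [4]. On the segment, that paper determines the performance for $T\ge1$, for $T<1/(2^{n-3}+1)$ and for $n\le4$. It also gives a recursion for $1/2\le T<1$, which we discuss in Section 6. It notes that its results for $T\ge1/2$ do not extend to the circle.

Our adversary chooses weights that leave the player indifferent between keeping a request and switching. Weight sequences of this kind appear in Woeginger's ratio $4$ for interval scheduling [13] and in [4]. They also appear in the ratio $3+2\sqrt2$ for preemptive matching [2, 9], a constant that we will meet again.

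Shearer [11] found the exact condition under which the Local Lemma holds for a given dependency graph. Scott and Sokal [10] developed its relation to the independence polynomial. The facts in Section 2.2 belong to that theory (see also [12]), and we prove them for completeness. Shearer's condition also governs the Moser–Tardos algorithm [7]. The closest game-theoretic result that we know is due to Blažej, Dvořák and Opler [3], who show that it decides a hat guessing game on chordal graphs. We know of no earlier characterisation of it by an online problem.

## 2. Preliminaries

### 2.1. Definitions and notations

A *territory* $E$ is a geodesic metric space of diameter 2 with an origin. The vehicle is at the origin at time 0 and moves at speed at most 1. It may wait or turn at any moment. A request has a location, a release time $t\ge0$ and a weight $\delta>0$. It is revealed at time $t$, and is served if the vehicle visits its location during $[t,t+2]$. An instance has between 1 and $n$ requests, whose release times are at least $T>0$ apart.

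All algorithms are deterministic and know $E$, $n$ and $T$. The *optimal performance* and the *optimal competitive ratio* are
$$\lambda_E^{n,T}=\sup_{ALG}\inf_I\frac{ALG(I)}{\text{total weight of }I},\qquad \gamma_E^{n,T}=\sup_{ALG}\inf_I\frac{ALG(I)}{OPT(I)} .$$
Thus $\lambda_E^{n,T}\le\gamma_E^{n,T}$. We omit $E$ when it is the segment $[-1,1]$ with origin 0. The *circle* is $C=\mathbb R/4\mathbb Z$.

Our adversaries watch the vehicle. Against a deterministic algorithm, their play defines a fixed instance. A request is *lost* once it is unserved and can no longer be reached in time.

### 2.2. Independence polynomials

Let $G$ be a finite graph with vertex set $V\neq\emptyset$, and let $N(v)$ be the set of neighbours of $v$. Given positive numbers $(p_v)_{v\in V}$, put
$$Z(U)=\sum_{I\subseteq U\text{ independent}}\ \prod_{v\in I}(-p_v)\qquad(U\subseteq V).$$
The vector $(p_v)$ is *admissible* if $Z(U)>0$ for all $U$. This is Shearer's condition.

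Suppose that $v\notin W$ and that $Z$ is positive on all subsets of $W$. The *discount* of $v$ is
$$c(v,W)=\frac{Z(W)}{Z(W\setminus N(v))}.$$
Splitting independent sets according to whether they contain $u\notin W$ gives
$$Z(W+u)=Z(W)-p_uZ(W\setminus N(u))=Z(W)\Big(1-\frac{p_u}{c(u,W)}\Big).\tag{1}$$
Hence, for adjacent $u,v\notin W$, whenever the discounts are defined,
$$c(v,W+u)=c(v,W)\Big(1-\frac{p_u}{c(u,W)}\Big).\tag{2}$$

Now let all $p_v$ equal $p$. The *threshold* $\rho(G)$ is the smallest $p>0$ at which some $Z(U)$ vanishes. Every $p<\rho(G)$ is admissible, and passing to an induced subgraph cannot decrease $\rho$.

**Lemma 1.** *If $G$ is connected and $p=\rho(G)$, then $Z(V)=0$ and $Z(U)>0$ for $U\ne V$. So $\rho(G)$ is the smallest positive root of $Z(V)$.*

*Proof.* By continuity, all $Z(U)$ are non-negative. Let $U$ be minimal with $Z(U)=0$. If $U\ne V$, some $u\notin U$ has a neighbour in $U$. Then $Z(U+u)=-pZ(U\setminus N(u))<0$, a contradiction. ∎

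**Lemma 2.** *If $(p_v)$ is admissible, $W'\subseteq W$ and $v\notin W$, then $p_v<c(v,W)\le c(v,W')\le1$.*

*Proof.* The first inequality follows from (1). We prove the second by induction on $|W|$. If $v$ has no neighbour in $W$, both sides are 1. Otherwise, take a neighbour $u\in W$. By (2) and induction,
$$c(v,W)\le c(v,W'-u)\Big(1-\frac{p_u}{c(u,W'-u)}\Big).$$
The right side equals $c(v,W')$ if $u\in W'$, and is smaller otherwise. The last inequality follows since $c(v,\emptyset)=1$. ∎

### 2.3. Summary of results

- **Conflict graphs.** The optimal performance of online selection with preemption on a known graph $G$ is $\rho(G)$ (Theorem 1).
- **General territories.** Let $k=\lceil2/T\rceil-1$. Let $P_n^k$ be the graph on $\{1,\dots,n\}$ that joins integers differing by at most $k$. Every territory allows performance $\rho(P_n^k)$, and on the circle this is optimal for both criteria (Theorem 2).
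- **The segment.** For $T<1$, the performance is at least $\mu_n(T)$, the least threshold in an explicit finite family of trees (Theorem 3). Equality holds if $n\le5$ or if $T$ belongs to
$$\mathcal D=\Big[\frac25,1\Big)\cup\bigcup_{q\ge2}\Big[\frac2{2^{q+1}+1},\frac1{2^q}\Big).$$

| Territory | Range | Performance | Competitive ratio |
|---|---|---|---|
| any | $T>0$ | $\ge\rho(P_n^k)$ | $\ge\rho(P_n^k)$ |
| circle | $T>0$ | $\rho(P_n^k)$ | $\rho(P_n^k)$ |
| segment | $T<1$ | $\ge\mu_n(T)$ | $\ge\mu_n(T)$ |
| segment | $T\in\mathcal D$, or $T<1$ and $n\le5$ | $\mu_n(T)$ | $\ge\mu_n(T)$ |

Section 6 lists the values for five requests. The appendix evaluates $\mu_n(T)$ for $2/3\le T<1$.

## 3. Selection with a Conflict Graph

We first replace the territory by a graph $G$ whose edges join incompatible requests.

In the *selection game*, both sides know $G$ and $(p_v)$. The adversary presents distinct vertices one at a time, in any order, and gives each vertex $u$ a weight $\delta_u>0$. The player holds an independent set, initially empty. It either refuses $u$, or accepts $u$ and drops the neighbours of $u$ that it holds. Refused and dropped vertices never return. The adversary may stop after any vertex. The player wins if at that point
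$$\sum_{v\text{ held}}\delta_v>\sum_{v\text{ presented}}p_v\delta_v .$$

**Theorem 1.** *For every finite graph $G$, the player has a winning strategy if and only if $(p_v)$ is admissible. In particular, the supremum of the fractions of the presented weight that it can guarantee is $\rho(G)$.*

*Proof.* We give a strategy for the adversary, then an algorithm for the player.

**1.** Suppose that $(p_v)$ is not admissible, and let $U$ be minimal with $Z(U)\le0$. Let $W$ denote the set of vertices of $U$ not yet presented. After the first move, $W$ is a proper subset of $U$, so the discounts below are defined and positive. The adversary plays as follows.

- (a) Present any vertex of $U$ with weight 1. Stop if it is refused.
- (b) While the held vertex $v$ has a neighbour in $W$, present any such neighbour $u$, with the weight defined by
$$c(u,W-u)\,\delta_u=c(v,W-u)\,\delta_v .$$

The player never holds more than one vertex. We claim that this vertex $v$ always satisfies
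$$c(v,W)\,\delta_v\le\sum_{x\text{ presented}}p_x\delta_x .$$
After (a), this follows from (1) and $Z(U)\le0$. In step (b), let $K$ be the common value of the two sides of the defining equation. By (2), the left side of the claim was $K-p_u\delta_u$ before the step. It is $K$ afterwards, whichever vertex is kept. So both sides of the claim increase by $p_u\delta_u$. When the adversary stops, $c(v,W)=1$, and the player has lost.

**2.** Suppose that $(p_v)$ is admissible. When $u$ is presented, let $W$ be the set of vertices of $G$ that remain unpresented. The algorithm $SH$ acts as follows.

- (a) Compute $K=\sum c(v,W)\delta_v$, the sum being over the held neighbours $v$ of $u$.
- (b) Accept $u$ if and only if $c(u,W)\delta_u>K$.

Consider the potential $\Phi=\sum_{v\text{ held}}c(v,W)\delta_v$, and put $x=p_u/c(u,W)\in(0,1)$. By Lemma 2, the terms of the held non-neighbours of $u$ do not decrease during the step. By (2), the held neighbours contributed $(1-x)K$ before the step. This contribution is replaced by
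$$\max\{K,\ c(u,W)\delta_u\}\ \ge\ (1-x)K+x\,c(u,W)\delta_u=(1-x)K+p_u\delta_u .$$
So $\Phi$ increases by at least $p_u\delta_u$. At the first step $K=0$, and the inequality is strict. Discounts are at most 1, so the weight held is at least $\Phi$ and the player wins. ∎

**Remark 1.** Shearer [11] showed that the infimum of $\rho(G)$ over graphs of maximum degree $\Delta\ge2$ is $(\Delta-1)^{\Delta-1}/\Delta^\Delta\sim1/(e\Delta)$. Offline, the optimal fraction for this class is $1/(\Delta+1)$. The factor $e$ of the Local Lemma is therefore also the asymptotic cost of deciding online and deterministically.

## 4. OPTiWinD on Geodesic Metric Spaces

We now return to the vehicle. Recall that $k=\lceil2/T\rceil-1$, so that $kT<2\le(k+1)T$. Counting the independent sets of $P_n^k$ shows that $\rho(P_n^k)$ is the smallest positive root of
$$Z_n(p)=\sum_{0\le j\le(n+k)/(k+1)}\binom{n-k(j-1)}{j}(-p)^j .$$

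**Theorem 2.** *For all $n\ge1$, all $T>0$ and every territory $E$, we have $\lambda_E^{n,T}\ge\rho(P_n^k)$. On the circle,*
$$\lambda_C^{n,T}=\gamma_C^{n,T}=\rho(P_n^k).$$

*Proof.* **1.** We show that $\gamma_C^{n,T}\le p$, where $p=\rho(P_n^k)$. If $k=0$, then $p=1$, so assume $k\ge1$. By Lemma 1, the adversary of Theorem 1 has $U=\{1,\dots,n\}$. It may present the vertices in increasing order: if the held vertex has an unpresented neighbour, then the next integer is one. We carry out this strategy on the circle.

Choose $\varepsilon>0$ with $2\varepsilon<T$, $3\varepsilon<2-kT$ and $n\varepsilon\le1$. Lift the path of the vehicle to a 1-Lipschitz function $y$ with values in $\mathbb R$. Vertex $i$ becomes a request $f_i$ of the same weight, released at time $t_i=2+iT$ at the point
$$y(t_i)+s_i(2-\varepsilon)\pmod4,\qquad s_i\in\{-1,1\}.$$
We take $s_1=1$. For $i>1$ we take $s_i=-s_h$, where $f_h$ is the request currently regarded as held. Initially this is $f_1$.

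The other lifts of $f_i$ are more than 2 away from $y(t_i)$. So, for $t_i\le t<t_i+2-\varepsilon$, the request $f_i$ is unserved, and it is lost unless
$$s_i\big(y(t)-y(t_i)\big)\ge t-t_i-\varepsilon .\tag{3}$$
Take $i>1$ and $t=t_i+2\varepsilon$. Since $i-h\le k$, we have $t<t_h+2-\varepsilon$. If $f_i$ is not lost, then $s_i(y(t)-y(t_i))\ge\varepsilon$. If $f_h$ is not lost, then (3) for $f_h$ and the speed limit on $[t_h,t_i]$ give $s_h(y(t)-y(t_i))\ge\varepsilon$. These two inequalities are incompatible.

Thus one of $f_h,f_i$ is lost before time $t_{i+1}$. The adversary regards the other as held, and stops if both are lost. The vehicle serves at most the last request held. By Theorem 1, its performance is at most $p$.

Consecutive requests are at distance at most $T+2\varepsilon$ on $C$, and $t_1\ge2$. An offline vehicle can therefore visit each $f_i$ at time $t_i+2(i-1)\varepsilon\le t_i+2$. It serves every request, so $\gamma_C^{n,T}\le p$.

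**2.** Let $E$ be any territory and $p<\rho(P_n^k)$. Run $SH$ on $P_n^k$, treating the $i$-th request as vertex $i$. The vehicle follows a geodesic to the last accepted request and waits there. If $i$ is held at the end, none of $i+1,\dots,i+k$ was accepted. The vehicle therefore kept this destination for at least $(k+1)T\ge2$ time units, and served it. Its performance is at least $p$. ∎

**Corollary 1.** *For $0<T<2$, the optimal performance and competitive ratio on the circle tend to $k^k/(k+1)^{k+1}$ as $n\to\infty$.*

*Proof.* This limit of thresholds is known from $k$-dependent percolation [8]. We recall the argument. With $Z_m=1$ for $m\le0$, identity (1) gives $Z_m=Z_{m-1}-pZ_{m-k-1}$. The ratios $z_m=Z_m/Z_{m-1}$ thus satisfy
$$z_m=1-\frac p{z_{m-1}\cdots z_{m-k}}\qquad(m\ge1).$$
If $p\le k^k/(k+1)^{k+1}$, induction gives $z_m\ge k/(k+1)$, so no $Z_m$ vanishes. Conversely, if all $z_m$ are positive, they are non-increasing by induction. Their limit $z$ satisfies $p=z^k(1-z)\le k^k/(k+1)^{k+1}$. ∎

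## 5. OPTiWinD on the Segment with Delays below 1

In this section, $E=[-1,1]$ and $0<T<1$. A request behind the vehicle may remain reachable for a long time. The conflicts therefore depend on where the vehicle has turned, and we describe them by trees.

### 5.1. A family of trees

Put
$$r_0=1,\qquad r_1=0,\qquad r_j=2^{j-2}T\quad(j\ge2).$$
For $j\ge1$, the number $r_j$ is a distance from the vehicle to its destination at which the adversary may release a request. For $i\ge0$, let $\sigma(i)$ be the number of $j\ge1$ with $r_i+r_j<2-T$. Then $\sigma(0)\ge1$ and
$$r_i+r_{\sigma(i)+1}\ge2-T.\tag{4}$$

**Definition 1.** For $j,m\ge0$, the family $\mathcal F(j,m)$ of rooted trees consists of the single vertex and, if $m\ge1$, of the trees built as follows.

- (a) Choose $1\le i\le j$, a tree $H'\in\mathcal F(i-1,m-1)$ and a tree $H''\in\mathcal F(\sigma(i),m-1)$.
- (b) Make the root of $H''$ a child of the root of $H'$, and label it $i$.

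Let $\mathcal F_n=\mathcal F(\sigma(0),n-1)$, with roots labelled 0, and let
$$\mu_n(T)=\min_{H\in\mathcal F_n}\rho(H).$$
A tree of $\mathcal F_n$ is *clean* if $r_h+2r_i+2r_j<4$ whenever $h,i,j$ are the labels of three consecutive vertices on a downward path.

The families are finite and increase with $j$ and $m$. Siblings have distinct labels. If a vertex labelled $h$ has a child labelled $i$, then
$$r_h+r_i<2-T.\tag{5}$$

Fix $p\in(0,1)$. For a tree $H$ with root $v$, write $c(H)=c(v,H-v)$. Call $(j,m)$ *safe* if $p<\rho(H)$ for all $H\in\mathcal F(j,m)$. In that case, let $c_{j,m}$ be the minimum of $c(H)$ over this family. By Lemma 2, $p<c_{j,m}\le1$. Pairs with $j=0$ or $m=0$ are safe and have $c_{j,m}=1$.

**Lemma 3.** *For $j,m\ge1$, consider the equation*
$$c_{j,m}=\min_{1\le i\le j}\ c_{i-1,m-1}\Big(1-\frac p{c_{\sigma(i),m-1}}\Big).\tag{6}$$
*The pair $(j,m)$ is safe if and only if all pairs on the right are safe and the right side exceeds $p$. In that case (6) holds.*

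*Proof.* Let $H$ be built from $H'$ and $H''$, both of threshold greater than $p$. Since $Z$ is multiplicative over components, (2) gives $c(H)=c(H')(1-p/c(H''))$.

If $(j,m)$ is safe, so are the pairs on the right, because their trees are induced subgraphs of trees in $\mathcal F(j,m)$. Minimising over $i$, $H'$ and $H''$ gives (6).

Conversely, suppose that the stated conditions hold, so that $c(H)>p$. By induction, the formula for $c(H)$ shows that it does not decrease when $p$ is lowered. By (1), $Z(H)$ is then positive at every parameter in $(0,p]$. Lemma 1 gives $p<\rho(H)$. ∎

### 5.2. The optimal performance

**Theorem 3.** *Let $0<T<1$ and $n\ge1$. Then $\lambda^{n,T}\le\rho(H)$ for every clean $H\in\mathcal F_n$, and $\lambda^{n,T}\ge\mu_n(T)$.*

*Proof.* **1.** Let $H$ be clean and $p=\rho(H)$. By Lemma 1, the adversary of Theorem 1 may start at the root of $H$. Let it present the children of the held vertex in decreasing order of label. On a tree of $\mathcal F(j,m)$ it presents at most $m$ vertices after the root, since after one step the play continues within $H'$ or $H''$. So it uses at most $n$ vertices of $H$.

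Put $d_0=1$ and $d_j=r_j+3^j\varepsilon$ for $j\ge1$. Choose $\varepsilon>0$ so small that (5) and the cleanness inequalities of $H$ remain true with $d$ in place of $r$. For $1\le i'<i$ we have
$$d_i-d_{i'}>T,\qquad d_i>2d_{i'}.\tag{7}$$

All requests will be at the ends of the segment. The *gate* of a released request $v$ is the point at distance $d_i$ from $v$, where $i$ is the label of its next unpresented child. If no child remains, the gate is the location of $v$. With the weights of Theorem 1, the adversary plays as follows.

- (a) Release the root at $-1$ at time 0. Regard it as held, and wait until the vehicle reaches its gate.
- (b) The vehicle is now at the gate of the held request $v$. If $v$ has no unpresented child, stop. Otherwise, release its next child $u$ at the opposite end.
- (c) Wait until the vehicle reaches the new gate of $v$ or the gate of $u$. Regard the corresponding request as held, and return to (b).

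Let $h$ and $i$ be the labels of $v$ and $u$. When (c) starts, the vehicle is strictly between the two gates. By (5) and (7), each of them that is not an end is more than $T$ away. The same holds for the gate in (a), so the delay is respected. If a wait never ends, the vehicle serves nothing.

Suppose that the vehicle reaches the gate of $v$, at distance $d\ge0$ from $v$. Counted from its release, serving $u$ would take at least
$$(d_i-d)+(2-d)>2,$$
because $d_i>2d$. So $u$ is lost.

Suppose instead that it reaches the gate of $u$, at distance $d\ge0$ from $u$. When $v$ was released, the vehicle was at distance $2-d_h$ from it. Counted from that moment, serving $v$ would take at least
$$(2-d_h-d_i)+(2-d_i-d)+(2-d)=6-d_h-2d_i-2d>2 .$$
The last inequality follows from cleanness if $d>0$, and from (5) if $d=0$. So $v$ is lost.

Hence the vehicle serves at most the last request held. By Theorem 1, its performance is at most $p$.

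**2.** Let $p<\mu_n(T)$, so that $(\sigma(0),n-1)$ is safe. If $n\ge2$, then $(\sigma(1),n-2)$ is also safe, by Lemma 3.

The algorithm works in phases. During a phase, the vehicle moves at full speed towards one end, its *target*. It maintains a *load* $w$ and a safe pair $(j,m)$. The phase ends when the target is reached. Outside phases, the vehicle stays still.

- (a) A request released outside a phase starts one, and its weight becomes $w$. In the first phase, the target is the end on the side of the request (either end for a request at 0), and the pair is $(\sigma(0),n-1)$. In later phases, the target is the end opposite to the vehicle, and the pair is $(\sigma(1),n-2)$.
- (b) Any other release opens a *round*, unless one is already open. Let $i\ge1$ be such that the distance to the target at the opening lies in $(r_i,r_{i+1}]$. Put $c'=c_{i-1,m-1}$ and $c''=c_{\sigma(i),m-1}$. Let $w_+$ be the weight released so far in the round at or ahead of the vehicle, and $w_-$ the weight released behind it.
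- (c) After each release in the round, test whether $c''w_->c'(w+w_+)$. If so, turn around and close the round, with load $w_-$ and pair $(\sigma(i),m-1)$.
- (d) If the distance to the target falls to $r_i$ without a turn, close the round, with load $w+w_+$ and pair $(i-1,m-1)$. A release at that very instant belongs to the next round or phase.

Let $S$ be the weight released in the current phase. We show that the following hold during a phase whenever no round is open.

- (I) If the vehicle continues to its target, it will have served weight at least $w$ from this phase.
- (II) At most $m$ requests remain. If the next one comes before the target is reached, the vehicle is then within $r_{j+1}$ of the target.
- (III) $c_{j,m}\,w\ge pS$.

They hold after (a), by (4) and $c_{j,m}>p$. When a round opens, (II) gives $m\ge1$ and $i\le j$. By Lemma 3, both possible new pairs are safe.

Statements (I) and (II) are immediate after (d). Consider a turn in (c), at distance $D$ from the old target. A request counted in $w_-$ was released when that distance was some $D'\ge D$. If $i\ge2$, then $D'\le r_{i+1}=2r_i<2D$. If $i=1$, the round contains only one release, so $D'=D$. In both cases the request is reached within $(D'-D)+(2-D)\le2$ of its release, which proves (I). At the next release, the distance to the new target is at most $2-D-T<2-r_i-T$. By (4), this proves (II).

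For (III), put $x=p/c''\in(0,1)$. By (6), $(1-x)c'\ge c_{j,m}>p$. However the round closes, the new left side of (III) is
$$\begin{aligned}\max\{c'(w+w_+),\ c''w_-\}&\ge(1-x)c'(w+w_+)+xc''w_-\\&\ge c_{j,m}w+p(w_++w_-).\end{aligned}$$
So (III) is preserved.

By (I) and (III), the vehicle serves at least a fraction $p$ of the weight of each phase. Hence $\lambda^{n,T}\ge p$. ∎

**Corollary 2.** *We have $\lambda^{n,T}=\mu_n(T)$ for all $n$ if $T\in\mathcal D$, and for all $0<T<1$ if $n\le5$.*

*Proof.* It suffices to show that some minimising tree is clean. Let $h,i,j$ be consecutive labels on a downward path.

Suppose that $2/(2^{q+1}+1)\le T<2^{-q}$ for an integer $q\ge0$. Then $R=2^qT$ satisfies $R<1$ and $2R\ge2-T$. By (5), every non-root label $\ell$ has $r_\ell\le R$, and $r_i,r_j$ are not both equal to $R$. So $r_h+2(r_i+r_j)\le1+3R<4$.

The remaining part of $\mathcal D$ is $[1/2,2/3)$. There $3T\ge2-T$, so (5) gives $r_i+r_j\le2T$. Also $r_h\le2T$, so the sum is at most $6T<4$.

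Finally, let $n\le5$ and $T<1/2$. Relabel the children of each vertex by $1,2,\dots$, preserving their order. Since $\sigma$ is non-increasing on positive labels, induction on Definition 1 shows that the tree stays in $\mathcal F_n$. The root of a tree in $\mathcal F(\cdot,m)$ has at most $m$ children, so labels at depth $\ell\ge1$ are now at most $5-\ell$. If $h=0$, then $r_i<1-T$ and $r_j\le2T$, so the sum is less than $3+2T<4$. Otherwise $r_i\le2T$ and $r_j\le T$, so by (5) it is less than $2+3T<4$. ∎

**Corollary 3.** *Let $2/3\le T<1$. Define $Q_{-2}=Q_{-1}=Q_0=1$, $Q_1=1-p$ and $Q_m=(1-p)Q_{m-2}-pQ_{m-4}$ for $m\ge2$. Then $\lambda^{n,T}$ is the smallest positive root of $Q_n$. For odd $n$,*
$$\lambda^{n,T}=\Big(\sqrt{1+\cos^2\theta_n}-\cos\theta_n\Big)^2,\qquad\theta_n=\frac{2\pi}{n+3}.$$
*In particular, $\lambda^{n,T}\to3-2\sqrt2$ as $n\to\infty$.*

The proof is in the appendix.

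## 6. OPTiWinD with at most 5 Requests

The tables of [4] stop at four requests. We now compute the next case.

**Proposition 1.** *On the segment, $\lambda^{5,T}$ is the smallest positive root of the following polynomial.*

| Delay | Polynomial | Performance |
|---|---|---|
| $0<T<1/5$ | $1-5p$ | $1/5$ |
| $1/5\le T<1/3$ | $1-5p+p^2$ | $(5-\sqrt{21})/2\approx0.2087$ |
| $1/3\le T<1/2$ | $1-5p+2p^2$ | $(5-\sqrt{17})/4\approx0.2192$ |
| $1/2\le T<2/3$ | $1-5p+4p^2-p^3$ | $\approx0.2451$ |
| $2/3\le T<1$ | $1-4p+p^2$ | $2-\sqrt3\approx0.2679$ |

*Proof.* The last row follows from Corollary 3, since $Q_5=(1-p)(1-4p+p^2)$. For the others we use Corollary 2 and Lemma 3, with $p<1/4$. By induction, every pair with $m\le3$ is safe and satisfies $c_{j,m}\ge1-mp$.

Let $T<1/2$. Then $\sigma(m)\ge m-1$ for $1\le m\le3$. Choosing $i=m$ in (6) gives $c_{j,m}=1-mp$ whenever $m\le3$ and $j\ge m$. Put $s=\min\{\sigma(0),4\}$, which equals $4,3,2$ in the first three rows. For $1\le i\le s$ we have $r_i+2T<1+T<2-T$, so $\sigma(i)\ge3$.

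The root has at most $s$ children. The $\ell$-th child presented contributes a factor of at least $1-p/(1-(4-\ell)p)$ to its discount, and the labels $s,\dots,1$ attain these bounds. The least discount is therefore $(1-4p)/(1-(4-s)p)$. It exceeds $p$ exactly when $1-5p+(4-s)p^2>0$.

Let $1/2\le T<2/3$. Then $\sigma(0),\dots,\sigma(3)$ are $1,3,2,1$. Equation (6) gives $c_{1,2}=(1-2p)/(1-p)$ and $c_{2,2}=c_{3,2}=1-2p$, and then
$$c_{3,3}=\min\Big\{1-3p+p^2,\ \frac{1-3p}{1-p},\ \frac{1-3p}{1-2p}\Big\}.$$
The pair $(1,4)$ is safe exactly when $(1-p)c_{3,3}>p$. The last two terms satisfy this for all $p<1/4$. The first does so exactly when $1-5p+4p^2-p^3>0$. ∎

**Remark 2.** The performance $\lambda^{5,T}$ jumps at $T=2/3$. This disproves Conjecture 2 of [4], by which it would be constant on $[1/2,1)$. It also shows that Theorem 7 and Corollary 2 of [4], which give a single value on that interval, need a restriction. Their proof uses that a vehicle starting in $(T-1,1-T)$ reaches its request before two more can be released. This requires $2-T\le2T$, that is, $T\ge2/3$. The performances listed in [4] for $n\le4$ are unaffected.

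## 7. Conclusion

Shearer's condition describes exactly what a deterministic player can guarantee in online selection with preemption on a known conflict graph. The ratios of independence polynomials used in proofs of the Local Lemma are the optimal discounts for requests that may still be abandoned. This solves OPTiWinD on the circle, which is a worst territory. It also gives the performance on the segment for $T\in\mathcal D$, and for $T<1$ when $n\le5$.

For $n\ge6$ and the other delays below 1, we have only the two bounds of Theorem 3. The difficulty is that an abandoned request may stay reachable until another is released at the same end, so that the vehicle can serve both. We have also not determined the competitive ratio on the segment for medium delays.

## Appendix

We prove Corollary 3. For $2/3\le T<1$, the values $\sigma(0),\sigma(1),\sigma(2)$ are $1,2,1$. So (6) reads
$$c_{1,m}=1-\frac p{c_{2,m-1}},\qquad c_{2,m}=\min\{c_{1,m},\ c_{1,m-1}-p\}.$$
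The first term of the minimum corresponds to the adversary letting an opportunity pass. We will see that this never helps it, as Conjecture 1 of [4] anticipated.

Fix $p\in(0,1)$. Put $a_0=1$ and, as long as $a_m>0$,
$$a_{m+1}=\frac{2a_m}{1+a_m}-p\quad(m\text{ even}),\qquad a_{m+1}=\frac{a_m-p}{a_m+p}\quad(m\text{ odd}).\tag{8}$$
Then $a_1=1-p$. Composing the two maps in either order gives
$$a_{m+2}=1-p-\frac p{a_m}.$$
Hence $a_m=Q_m/Q_{m-2}$, and $a_m\le1-p$ for $m\ge1$.

**Lemma 4.** *The pair $(1,m)$ is safe if and only if $a_1,\dots,a_{m+1}$ are positive. In that case $c_{1,m}=a_{m+1}+p$.*

*Proof.* We first note that
$$a_\ell\le a_{\ell+1}+p\quad\text{whenever }a_0,\dots,a_{\ell+1}>0.\tag{9}$$
For even $\ell$, this follows from (8) and $a_\ell\le1$. For odd $\ell$, it follows from (8) and $p<a_\ell\le1-p$.

We now use induction on $m$. The case $m=0$ is clear, so let $m\ge1$. Either side of the equivalence implies that $(1,m-1)$ is safe and that $a_1,\dots,a_m>0$. We may therefore assume both.

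If $m=1$, then $c_{2,0}=a_0$. If $m\ge2$, the pairs in the recursion for $(2,m-1)$ are safe. By (9), its right side is $\min\{a_m+p,\ a_{m-1}\}=a_{m-1}$. In both cases, Lemma 3 shows that $(1,m)$ is safe exactly when
$$a_{m-1}>p\quad\text{and}\quad1-\frac p{a_{m-1}}>p.$$
The second condition implies the first and says that $a_{m+1}>0$. When it holds, $c_{1,m}=1-p/a_{m-1}=a_{m+1}+p$. ∎

*Proof of Corollary 3.* The case $n=1$ is immediate, so let $n\ge2$. By Corollary 2 and Lemma 4, $p<\lambda^{n,T}$ if and only if $a_1,\dots,a_n>0$. At $p=\lambda^{n,T}$, let $a_m$ be the first term that is not positive. By continuity, $a_m=0$. If $m<n$, then (8) would make $a_{m+1}$ negative for slightly smaller $p$, which is impossible. So $m=n$, and $\lambda^{n,T}$ is the smallest positive root of $Q_n$.

For odd indices, the recurrence gives
$$Q_{2j-1}=p^{j/2}\,U_j\Big(\frac{1-p}{2\sqrt p}\Big),$$
where $U_j$ is the Chebyshev polynomial of the second kind. Its largest root is $\cos(\pi/(j+1))$, and its argument decreases with $p$. For $n=2j-1$, the smallest positive root of $Q_n$ therefore solves $1-p=2\sqrt p\cos\theta_n$, which is the stated formula. The limit follows because $\lambda^{n,T}$ is non-increasing in $n$. ∎
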